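\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sh}{\mathcal S}
\newcommand{\KK}{\mathbb K}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\fp}{\mathrm{f.p.}\!}

\begin{document}

\title{Jumps of the polymer endpoint: exact shock statistics for the KPZ fixed point with smooth initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one end of a directed polymer in a random medium is moved along a line, its free end makes jumps. These are the shocks of the associated Kardar--Parisi--Zhang (KPZ) interface. We compute their intensity at zero temperature, in the scaling limit given by the Airy sheet, jointly in the position of the shock, its height and the two endpoints that it separates. The formula holds for every deterministic smooth initial profile with bounded first and second derivatives. It involves only the densities of doubly and triply degenerate ground states, which we express as determinants. For the flat profile their kernel is built from the Painlev\'e II psi-function that gives the law of a single endpoint. In that case we prove that the density of jumps of size $\ell$ vanishes like $\ell^{3/2}$ as $\ell\to0$, and that an interval of length $\ell$ contains no endpoint with probability $\exp(-\ell^3/3+o(\ell^3))$ as $\ell\to\infty$.
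\end{abstract}

\section{Introduction}

A pinned elastic line responds to a slow change of its boundary conditions by sudden rearrangements. The simplest example is a directed polymer in a random medium \cite{HZ} with one end held at a point $x$ and the other end free. As $x$ increases, the free end jumps from one favourable site to the next. In the language of the randomly forced Burgers equation each jump is a shock, and its size is the length of the initial segment that the shock has absorbed \cite{BMP}. The statistics of shocks are the central unknown in the statistical theory of that equation \cite{EV}.

We work directly in the scaling limit. The optimal energy between $y$ at time $0$ and $x$ at time $1$ is the Airy sheet $\Sh(y,x)$ \cite{DOV}. In each variable it is a translate of $\mathcal A(y)=\mathcal A_2(y)-y^2$, where $\mathcal A_2$ is the Airy$_2$ process. If the free end gains an energy $h_0(y)$, the total is
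\begin{equation}\label{var}
h(x)=\max_{y\in\R}\,[\,h_0(y)+\Sh(y,x)\,].
\end{equation}
This is the KPZ fixed point at time $1$ with initial profile $h_0$ \cite{MQR}. Any other time $t$ is reached by rescaling, with $h_0$ replaced by $t^{-1/3}h_0(t^{2/3}\,\cdot)$. We call the maximizers in (\ref{var}) the \emph{endpoints} of $x$. A \emph{shock} is a quadruple $(x,r,y_-,y_+)$ in which $r=h(x)$ and $y_-<y_+$ are two consecutive endpoints of $x$. Our object is the intensity $\nu$: the measure that gives the expected number of shocks in a set of quadruples.

A fixed $x$ has almost surely a single endpoint $Y(x)$. For $h_0=0$, Johansson \cite{Joh} showed that $h(x)$ has the GOE Tracy--Widom law. The joint density of $h(x)$ and $Y(x)$ was found by Moreno Flores, Quastel and Remenik \cite{MFQR}, and by Schehr \cite{Sch} in terms of a psi-function for Painlev\'e II. The two expressions were matched in \cite{BLS}. Much more is known for the toy model, in which $\Sh(y,x)$ is replaced by a Brownian motion in $y$ minus $(x-y)^2$. There the whole jump process is explicit, and the density of small jumps diverges like $\ell^{-1/2}$ \cite{Gro,FM,LDM}.

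For the polymer itself, the closest results are recent. Zhang \cite{Zha} and Gu, Quastel and Xian \cite{GQX} relate the covariance of the height to the probability that two starting points share their endpoint. For flat data this determines the law of the interval of $x$ on which the endpoint stays put \cite{Zha}, but not how far the endpoint then jumps. For stationary Brownian data the two questions are linked by Pimentel's duality \cite{Pim}. We know of no such duality, and of no formula for the jump sizes, for flat or other smooth deterministic data. The obstacle is that the Kac--Rice formula asks for the $x$-derivative of the energy difference between two competing endpoints, and this difference is a singular function of $x$ \cite{BGH}.

To state the results we need a kernel. Set
\[
A_\xi(z)=e^{2\xi^3/3+\xi z}\Ai(z+\xi^2),\qquad\text{so that}\quad \partial_\xi A_\xi=A_\xi''.
\]
Fix $x$ and a function $g$, the \emph{barrier}. Start a Brownian motion $B$ with generator $\partial_z^2$ from the point $(y,z)$, run it towards decreasing abscissae, and let $\tau$ be the first abscissa at which $B\le g$. Define a vector of $L^2(0,\infty)$ by
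\begin{equation}\label{V}
V(y,z)=A_{y-x}(\cdot-z)-\E\big[A_{\tau-x}(\cdot-B(\tau));\ |\tau|<\infty\big].
\end{equation}
Define $V^*(y,z)$ in the same way, with $B$ run towards increasing abscissae and with $A_{x-y}$, $A_{x-\tau}$ in place of $A_{y-x}$, $A_{\tau-x}$. For upper semicontinuous $g$ with $g(y)\le C(1+|y|)$, the one-point formula for the KPZ fixed point \cite{CQR,MQR} reads
\begin{equation}\label{MQR}
\begin{gathered}
\PP\big(g(y)+\Sh(y,x)\le0\ \text{for all }y\big)=\det(I-K)_{L^2(0,\infty)},\\
K=\int_\R\big[A_{y-x}(\cdot-z)\otimes A_{x-y}(\cdot-z)-V(y,z)\otimes V^*(y,z)\big]\,dz ,
\end{gathered}
\end{equation}
where $K$ does not depend on the choice of $y$.

Now take $g=h_0-r$ and write $F=\det(I-K)=\PP(h(x)\le r)$ and $R=(I-K)^{-1}$. For $y<y'$, let $T(y,z;y',z')$ be the transition density of $B$ killed on the barrier. Take derivatives on the barrier, from above:
\[
v_y=\partial_zV(y,g(y)),\qquad v_y^*=\partial_zV^*(y,g(y)),\qquad e(y,y')=\partial_z\partial_{z'}T(y,g(y);y',g(y')),
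\]
and put $e(y,y')=0$ for $y\ge y'$. Finally set
\begin{equation}\label{rho}
G(y,y')=\langle v_y^*,Rv_{y'}\rangle,\qquad \KK=G-e,\qquad
\rho_k(y_1,\dots,y_k)=F\,\det\big[\KK(y_i,y_j)\big]_{i,j=1}^k .
\end{equation}
These functions depend on $(x,r)$. We shall see that $\rho_1$ is the joint density of $h(x)$ and $Y(x)$, and that $\rho_2$ and $\rho_3$ are the densities of two and three competing maxima of the same height $r$. Our main result expresses the shocks through them.

\begin{theorem}\label{T1}
Let $h_0$ be $C^\infty$, with $h_0'$ and $h_0''$ bounded, and let $a<b$. Then
\[
\nu(dx,\,dr,\,y_-<a,\,y_+>b)=n_{a,b}(x,r)\,dx\,dr,
\]
where
\begin{equation}\label{main}
n_{a,b}=\iint\limits_{y_1<a,\ y_3>b}\big[h_0'(y_3)-h_0'(y_1)+\partial_r\big]\rho_2(y_1,y_3)\,dy_1dy_3
\ +\iiint\limits_{y_1<a<y_2<b<y_3}\rho_3(y_1,y_2,y_3)\,dy_1dy_2dy_3 .
\end{equation}
These densities determine $\nu$. The probability that no $x$ has an endpoint in $[a,b]$ is $\iint n_{a,b}\,dx\,dr$.
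\end{theorem}

The factor $h_0'(y_3)-h_0'(y_1)$ is the jump of the slope across a shock of the noiseless Burgers equation. The other two terms are due to the noise.

For $h_0=0$ the measure $\nu$ is invariant under simultaneous translations of $x,y_-,y_+$, so we evaluate all kernels at $x=0$. With $F_1$ the GOE Tracy--Widom distribution function, the ingredients are
\begin{equation}\label{flat}
\begin{gathered}
K(u,u')=2^{-1/3}\Ai\big(2^{-1/3}(u+u'+2r)\big),\qquad F=F_1(2^{2/3}r),\\
v_y(u)=v^*_{-y}(u)=-2A_y'(u+r),\qquad e(y,y')=\frac{1}{2\sqrt\pi}\,(y'-y)^{-3/2}\quad(y<y').
\end{gathered}
\end{equation}
On the diagonal, $FG$ is the density of \cite{MFQR,Sch}. Off the diagonal, $G$ is given by the same psi-function [see (\ref{psi}) below].

\begin{theorem}\label{T2}
Let $h_0=0$. The probability that a given interval of length $\ell$ contains no endpoint is
\begin{equation}\label{Q}
Q(\ell)=\int_\R dr\int_\R da\iiint\limits_{y_1<a<y_2<a+\ell<y_3}\rho_3(y_1,y_2,y_3)\,dy_1dy_2dy_3 .
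\end{equation}
The measure $\nu$ has a continuous density, whose value at $x=0$ is
\begin{equation}\label{local}
\nu(r,y_-,y_+)=2\lim_{\varepsilon\to0}\left[\int_{y_-+\varepsilon}^{y_+-\varepsilon}\rho_3(y_-,y,y_+)\,dy-\frac{2}{\sqrt{\pi\varepsilon}}\,\rho_2(y_-,y_+)\right].
\end{equation}
\end{theorem}

Thus the probability that an interval is missed by all polymers at once is an integrated density of triple ties for a single polymer. Let
\[
n(\ell)=\iint\nu(r,y,y+\ell)\,dy\,dr
\]
be the density, per unit length, of jumps of size $\ell$.

\begin{theorem}\label{T3}
Let $h_0=0$. As $\ell\to0$,
\begin{equation}\label{small}
n(\ell)=c_0\,\ell^{3/2}+O(\ell^{5/2}),\qquad
c_0=\frac{49}{6\sqrt\pi}\iint F\,\big[\partial_yG\,\partial_{y'}G-G\,\partial_y\partial_{y'}G\big]_{y'=y}\,dy\,dr,
\end{equation}
and $0<c_0<\infty$. As $\ell\to\infty$,
\begin{equation}\label{large}
\log Q(\ell)=-\tfrac13\,\ell^3+o(\ell^3).
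\end{equation}
\end{theorem}

The toy model predicts the cubic tail of the law of one endpoint correctly \cite{Sch}. By (\ref{small}) it is qualitatively wrong for the jumps: its successive endpoints cluster, while those of the polymer repel each other.

The proof has two parts. The first differentiates (\ref{MQR}) with respect to the barrier. This idea was used for one maximum in \cite{MFQR} and for two in \cite{CHHM}, and the determinants (\ref{rho}) are a boundary version of those for non-intersecting paths conditioned to stay under a wall \cite{FV}. The second part is the new step. We differentiate the shift invariance of Borodin, Gorin and Wheeler \cite{BGW} and obtain an exact identity that takes the place of the missing derivative in the Kac--Rice formula.

Section 2 contains the first part. Section 3 contains the second, and the proof of Theorem \ref{T1}. Section 4 treats the flat profile and its small jumps, and Section 5 concludes. The tail (\ref{large}) is proved in Appendix A.

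\section{Degenerate ground states in terms of determinants}

In Sections 2 and 3, $h_0$ is as in Theorem \ref{T1}, and constants are uniform for $x$ and $r$ in compact sets. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. We use without further comment the classical boundary regularity for the heat equation \cite{Fri}: a solution that vanishes on a smooth barrier is smooth up to it, and its boundary derivative varies continuously under smooth deformations of the barrier.

\subsection{Estimates}

We have $A_\xi(z)=\frac1{2\pi i}\int e^{w^3/3+\xi w^2-zw}\,dw$. On the line $w=\lambda+is$ the integrand has modulus $\exp(\lambda^3/3+\xi\lambda^2-\lambda z-(\lambda+\xi)s^2)$. Hence, in the norm of $L^2(0,\infty)$,
\begin{equation}\label{b1}
\|A^{(k)}_\xi(\cdot-z)\|\le C_k\lambda^k\exp\big(\lambda^3/3+\xi\lambda^2+\lambda z\big)\qquad\text{for }\lambda\ge\max(1,1-\xi).
\end{equation}
The choice $\lambda=1+2\xi^-$ and Young's inequality give, for every $\varepsilon>0$ and all real $\xi,z$,
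\begin{equation}\label{b2}
\|A^{(k)}_\xi(\cdot-z)\|\le C_{k,\varepsilon}\exp\Big(\xi^+-\big(\tfrac43-\varepsilon\big)(\xi^-)^3-z^-+C_\varepsilon(z^+)^{3/2}\Big).
\end{equation}

Fix $y$. By (\ref{b1}), the first term of (\ref{V}) grows at most exponentially in $|z|$. The second term decays faster than any exponential in $|z|$. For $z\to-\infty$ this is again (\ref{b1}), since $\tau=y$. For $z\to+\infty$, the event $|\tau|\le\sqrt z$ has probability $O(e^{-cz^{3/2}})$, and on its complement (\ref{b2}) gives a bound of the same form. The same holds for $V^*$, so the integral in (\ref{MQR}) converges in trace norm.

A Brownian motion started at height $\varepsilon$ above a Lipschitz graph has probability at most $C\varepsilon/\sqrt s$ to survive for a time $s\le1$, or to reach height $1$ above the graph before it is killed. Applying this and (\ref{b2}) to $V$ and $V^*$, which solve heat equations and vanish on the barrier, and to the two ends of a path in $T$, we get
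\begin{equation}\label{b3}
\|v_y\|\le Ce^{C|y|^{3/2}-(y^-)^3},\qquad \|v^*_y\|\le Ce^{C|y|^{3/2}-(y^+)^3},\qquad 0\le e(y,y')\le C\big(1+|y-y'|^{-3/2}\big).
\end{equation}

The level $r$ enters $K$, $v_y$ and $v_y^*$ only through the translation $u\mapsto u+r$ of the variable of $L^2(0,\infty)$, and it does not enter $e$. The bound (\ref{b1}) survives a bounded imaginary translation. So $K$, $v_y$ and $v_y^*$ are entire in $r$, with the same estimates. In particular the distribution function $F$ is analytic and cannot vanish on a half-line. Thus $F>0$ and $R$ exists.

For ordered points, $e$ is absent from the first column and from the last row of the matrix in (\ref{rho}). Every term of $\rho_2(y_1,y_3)$ and $\rho_3(y_1,y_2,y_3)$ therefore contains both $v_{y_1}$ and $v^*_{y_3}$. Together with (\ref{b3}), this shows that the integrals in (\ref{main}) converge absolutely.

\subsection{Variation of the barrier}

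Fix $a<b$ and set $I_1=(-\infty,a]$, $I_2=[a,b]$, $I_3=[b,\infty)$. Let
\[
h_j(x)=\max_{y\in I_j}\,[\,h_0(y)+\Sh(y,x)\,],\qquad W(x)=(h_1(x),h_2(x),h_3(x)).
\]
The increments of $\mathcal A$ on a compact interval are absolutely continuous with respect to those of $B$ \cite{CH}. So for fixed $x$, almost surely, the three maxima are distinct and are attained at unique points $Y_j(x)$.

Let $f_1,f_2,f_3$ be smooth and bounded, with bounded derivatives, and define
\[
\mathcal F(x,\mathbf r,\boldsymbol\theta)=\PP\big(h_0(y)+\Sh(y,x)\le r_j+\theta_jf_j(y)\ \text{ for all }y\in I_j,\ j=1,2,3\big).
\]

\begin{proposition}\label{P1}
Every mixed derivative of $\mathcal F$ that contains, for each $j$, at most one derivative in $r_j$ or $\theta_j$ exists and is continuous in $(x,\mathbf r,\boldsymbol\theta)$. At $r_1=r_2=r_3=r$ and $\boldsymbol\theta=0$, for nonempty $J\subset\{1,2,3\}$,
\begin{equation}\label{mixed}
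\Big(\prod_{j\in J}\partial_{\theta_j}\Big)\mathcal F=\int\rho_{|J|}\big((y_j)_{j\in J}\big)\prod_{j\in J}\mathbf 1_{I_j}(y_j)f_j(y_j)\,dy_j .
\end{equation}
A derivative in $r_j$ corresponds to $f_j=1$.
\end{proposition}

\begin{proof}
Apply (\ref{MQR}) to the barrier equal to $h_0-r_j-\theta_jf_j$ on $I_j$, with the larger of the two values at $a$ and at $b$, and choose $y=a$. By the Markov property at $b$,
\begin{equation}\label{split}
K=\int\Big[A_{a-x}(\cdot-z)\otimes A_{x-a}(\cdot-z)-V_1(z)\otimes\int T_2(z,z')\,V_3^*(z')\,dz'\Big]dz .
\end{equation}
Here $V_1=V(a,\cdot)$, $T_2=T(a,\cdot\,;b,\cdot)$ and $V_3^*=V^*(b,\cdot)$. Each is computed from the piece of the barrier with the same index, and is zero below that piece.

Let $H(y;y',z')$ and $H(y,z;y')$ be the derivatives of $T$ on the barrier at its left and right end respectively. They are the densities of the hitting abscissa. Hadamard's variational formula gives
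\begin{equation}\label{had}
\begin{gathered}
\partial_{\theta_1}V_1(z)=\int_{I_1}f_1(y)\,v_y\,H(y;a,z)\,dy,\qquad
\partial_{\theta_3}V_3^*(z')=\int_{I_3}f_3(y)\,H(b,z';y)\,v^*_y\,dy,\\
\partial_{\theta_2}T_2(z,z')=\int_{I_2}f_2(y)\,H(a,z;y)\,H(y;b,z')\,dy .
\end{gathered}
\end{equation}
To see the first identity, compare the values $\theta_1$ and $\theta_1+\delta$, and stop $B$ at the abscissa $\sigma$ where it first meets the higher of the two barriers. At that point one of the two functions $V$ vanishes, and the other is evaluated at distance $|\delta f_1(\sigma)|$ from its own barrier. The difference quotient therefore tends to $\E[f_1(\tau)v_\tau;|\tau|<\infty]$. The estimate that gave (\ref{b3}) provides the domination. The other two identities follow in the same way.

The right sides of (\ref{had}) are bounded and decay faster than any exponential in $|z|$ and $|z'|$, locally uniformly in the parameters. For the first two, use (\ref{b3}) and split at $|\tau|=\sqrt{|z|}$ as before. For the third, each factor $H$ has integral at most $1$ in $y$. It is also bounded by a Gaussian function of its starting height, provided that this height is large or that $y$ lies in the far half of $I_2$.

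The right sides are continuous in the parameters, except when $z$ or $z'$ lies on the barrier. Now (\ref{split}) is affine in each of $V_1,T_2,V_3^*$. By dominated convergence, the mixed derivatives of $K$ of the stated kind exist and are continuous in trace norm. The same then holds for $\mathcal F=\det(I-K)$.

At $r_j=r$ and $\boldsymbol\theta=0$ the barrier is the smooth function $h_0-r$. The Chapman--Kolmogorov equation turns (\ref{split}) and (\ref{had}) into
\begin{equation}\label{chain}
\Big(\prod_{j\in J}\partial_{\theta_j}\Big)K=-\int e(y_{j_1},y_{j_2})\cdots e(y_{j_{m-1}},y_{j_m})\ v_{y_{j_1}}\otimes v^*_{y_{j_m}}\prod_{j\in J}\mathbf 1_{I_j}(y_j)f_j(y_j)\,dy_j
\end{equation}
for $J=\{j_1<\dots<j_m\}$. A mixed derivative of $\det(I-K)$ is a sum of multilinear expressions in the operators (\ref{chain}), and each index $j$ occurs once in each term. We may therefore take the integrals outside and fix $y_1<y_2<y_3$.

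Let $\Theta=\operatorname{diag}(\theta_1,\theta_2,\theta_3)$, and let $e$ and $G$ also denote the $3\times3$ matrices at these points. The integrands in (\ref{chain}) are the derivatives at $\Theta=0$ of $K-\sum_{i,j}M_{ij}\,v_{y_i}\otimes v^*_{y_j}$, where $M=(1-\Theta e)^{-1}\Theta$. Since $e$ is strictly triangular, $\det(1-\Theta e)=1$, and
\[
\det\Big(I-K+\sum_{i,j}M_{ij}\,v_{y_i}\otimes v^*_{y_j}\Big)=F\det(1+MG)=F\det\big(1+\Theta(G-e)\big).
\]
The coefficient of $\prod_{j\in J}\theta_j$ on the right is $\rho_{|J|}$.
\end{proof}

\subsection{Meaning of the derivatives}

At $\boldsymbol\theta=0$ the function $\mathcal F$ is the distribution function of $W(x)$. Hence $W(x)$ has the continuous density $\partial_{r_1}\partial_{r_2}\partial_{r_3}\mathcal F$. Because the maximizer is unique, $\max_{I_j}[h_0-\theta f_j+\Sh(\cdot,x)]$ has derivative $-f_j(Y_j)$ at $\theta=0$, and its difference quotients are bounded. Integrating against a test function of $(r_1,r_3)$ and differentiating, we obtain
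\begin{equation}\label{marked}
\E\big[f_1(Y_1);\ h_1\in dr_1,\ h_2\le r_2,\ h_3\in dr_3\big]=\partial_{\theta_1}\partial_{r_3}\mathcal F\big|_{\boldsymbol\theta=0}\,dr_1dr_3 ,
\end{equation}
and likewise with the indices $1$ and $3$ exchanged.

The same argument with $J=\{1\}$, with $f_1$ supported in $(-\infty,a)$ and $a$ arbitrary, shows that $\rho_1$ is the joint density of $(h(x),Y(x))$. Finally, for $f_j\ge0$ the mixed differences of $\mathcal F$ in the $\theta_j$ are probabilities. So $\rho_2\ge0$ and $\rho_3\ge0$.

\section{A jump condition for the Airy sheet}

\subsection{Properties of the sheet}

Besides the absolute continuity already mentioned, we use three known facts.
\begin{enumerate}
\item[(S1)] The sheet $\Sh$ is continuous, and $\Sh(y',\cdot)-\Sh(y,\cdot)$ is nondecreasing whenever $y<y'$ \cite{DOV}.
\item[(S2)] The increments of $\mathcal A_2$ over a distance $\delta\le1$, divided by $\sqrt\delta$, have uniformly sub-Gaussian tails \cite{DV}. By chaining, the oscillation of $\mathcal A_2$ on an interval of length $\delta$ is $O(\sqrt\delta)$ in every $L^p$, and $\max_{[0,1]}|\mathcal A_2|$ has exponential moments.
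\item[(S3)] (Shift invariance.) If $y_1\le\dots\le y_m$ and $x_1\ge\dots\ge x_m$, then $(\Sh(y_i,x_i))_{i\le m}$ has the law of $(\mathcal A(y_i-x_i))_{i\le m}$. This is stated after Theorem 1.4 of \cite{BGW} for strict inequalities, and extends to weak ones by continuity.
\end{enumerate}

By (S2) and the Lipschitz bound on $h_0$, the maximizers $Y_j(x)$ have exponential tails, locally uniformly in $x$, and the family $Y(x)-x$, $x\in\R$, is tight. By (S1), each $h_j-\Sh(a,\cdot)$ is continuous and monotone, and the functions
\[
h_2-h_1,\qquad h_3-h_2,\qquad D=h_3-h_1
\]
are nondecreasing.

\subsection{The mean of the measure $dD$}

Property (S3) says that moving $x$ for the left group of endpoints alone has the same effect in law as moving those endpoints. To first order in the displacement this gives the following identity. We write $\varphi_j=\partial_{r_j}\varphi$.

\begin{proposition}\label{P2}
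Let $\varphi(x,r_1,r_2,r_3)$ be smooth with bounded derivatives, and compactly supported in $(x,r_1,r_3)$. Suppose that, for some $\eta>0$, it vanishes where $r_2>\min(r_1,r_3)-\eta$. Then
\begin{equation}\label{jump}
\E\int\varphi\,dD(x)=\int\E\Big[\big(h_0'(Y_3(x))-h_0'(Y_1(x))\big)\varphi-\varphi_1-2\varphi_2-\varphi_3\Big]\,dx ,
\end{equation}
where $\varphi$ and its derivatives are evaluated at $(x,W(x))$.
\end{proposition}

\begin{proof}
For $0<\delta\le1$ put $\Delta_j=h_j(x+\delta)-h_j(x)$.

\emph{Step 1: increments.} The number $\Delta_j$ lies between the increments of $\Sh(y,\cdot)$ at $y=Y_j(x)$ and at $y=Y_j(x+\delta)$. Let $N$ be the smallest positive integer that bounds both points in absolute value. By (S1), $\Delta_j$ lies between the increments of $\Sh(-N,\cdot)$ and $\Sh(N,\cdot)$. For a fixed integer $n\ge1$, the increments of $\Sh(\pm n,\cdot)$ have $L^8$ norm at most $Cn\sqrt\delta$. By the Cauchy--Schwarz inequality,
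\begin{equation}\label{mom}
\E\Delta_j^4\le C\delta^2\sum_{n\ge1}n^4\,\PP(N=n)^{1/2}\le C\delta^2 .
\end{equation}

Let $\Delta_0=\Sh(a,x+\delta)-\Sh(a,x)$. The random measures $\delta^{-1}\Delta_0^2\,dx$ converge vaguely in probability to $2\,dx$. Indeed this is true for $B$, and it passes to $\mathcal A$ by absolute continuity. Since $h_j-\Sh(a,\cdot)$ is continuous and monotone, $\delta^{-1}\int(\Delta_j-\Delta_0)^2dx\to0$ on every compact interval. The bound (\ref{mom}) gives uniform integrability, and so for all $i,j,k$,
\begin{equation}\label{qv}
\frac1\delta\int\E[\varphi_k\Delta_i\Delta_j]\,dx\longrightarrow2\int\E[\varphi_k]\,dx .
\end{equation}

\emph{Step 2: moving the left group.} Let $\Phi(x,\mathbf r)=\int_{-\infty}^{r_1}\varphi(x,s,r_2,r_3)\,ds$. This function is bounded, has bounded derivatives, and vanishes for $r_1\le r_2+\eta$.

The points $(y,x+\delta)$ with $y\le a$, followed by the points $(y,x)$ with $y\ge a$, are ordered as in (S3). The ordering and the differences $y-x$ are unchanged if each $(y,x+\delta)$ is replaced by $(y-\delta,x)$. Hence
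\begin{equation}\label{shift}
\E\,\Phi\big(x,h_1(x+\delta),h_2(x),h_3(x)\big)=\E\,\Phi\big(x,\tilde h,h_2(x),h_3(x)\big),\qquad
\tilde h=\max_{y\le a-\delta}[h_0(y+\delta)+\Sh(y,x)] .
\end{equation}

Let $\hat h$ be the same maximum taken over $y\le a$. If $\tilde h\ne\hat h$, then $\hat h$ is attained in $[a-\delta,a]$, and therefore
\[
\tilde h\le\hat h\le h_2(x)+\omega,\qquad \omega=\delta\|h_0'\|_\infty+\max_{y\in[a-\delta,a]}|\Sh(y,x)-\Sh(a,x)| .
\]
In that case $\Phi$ vanishes at both $\tilde h$ and $\hat h$, unless $\omega>\eta$. By (S2) this exception has probability $O(\delta^2)$. So we may replace $\tilde h$ by $\hat h$ in (\ref{shift}), with an error $O(\delta^2)$.

The quotient $(\hat h-h_1(x))/\delta$ is bounded by $\|h_0'\|_\infty$ and tends almost surely to $h_0'(Y_1(x))$. On the left of (\ref{shift}) we expand to second order in $\Delta_1$. By (\ref{mom}) the remainder is $O(\delta^{3/2})$. Subtract $\E\,\Phi(x,W(x))$, divide by $\delta$ and integrate over $x$:
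\begin{equation}\label{left}
\frac1\delta\int\E\Big[\varphi\Delta_1+\tfrac12\varphi_1\Delta_1^2\Big]dx\longrightarrow\int\E\big[\varphi\,h_0'(Y_1)\big]dx .
\end{equation}

\emph{Step 3: moving the right group.} The mirror image of Step 2 compares $h_3(x-\delta)$ with $\max_{y\ge b+\delta}[h_0(y-\delta)+\Sh(y,x)]$. After the substitution $x\to x+\delta$ in the integral, it reads
\[
\frac1\delta\int\E\Big[-\varphi\big(x+\delta,W(x+\delta)\big)\Delta_3+\tfrac12\varphi_3\big(x+\delta,W(x+\delta)\big)\Delta_3^2\Big]dx\longrightarrow-\int\E\big[\varphi\,h_0'(Y_3)\big]dx .
\]
Expanding around $(x,W(x))$ and using (\ref{mom}) once more, we get
\begin{equation}\label{right}
\frac1\delta\int\E\Big[\varphi\Delta_3+\sum_{j=1}^3\varphi_j\Delta_j\Delta_3-\tfrac12\varphi_3\Delta_3^2\Big]dx\longrightarrow\int\E\big[\varphi\,h_0'(Y_3)\big]dx .
\end{equation}

\emph{Step 4: subtraction.} Subtract (\ref{left}) from (\ref{right}). By (\ref{qv}), the quadratic terms tend to $\int\E[\varphi_1+2\varphi_2+\varphi_3]\,dx$. The linear terms give the expectation of
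\[
\frac1\delta\int\varphi\cdot\big(D(x+\delta)-D(x)\big)\,dx=\int\Big(\frac1\delta\int_{x'-\delta}^{x'}\varphi(x,W(x))\,dx\Big)dD(x') .
\]
This tends to $\int\varphi\,dD$. It is dominated by a constant times an increment of $D$ over a fixed compact interval, which is integrable by (\ref{mom}).
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

The function $D$ takes both signs, because $Y(x)-x$ is tight. Almost surely it does not vanish at any rational point. Being continuous and nondecreasing, it has exactly one zero $x_*$.

A shock with $y_-<a$ and $y_+>b$ sits at $x$ if and only if $h_1(x)=h_3(x)>h_2(x)$. So there is at most one such shock, it is located at $x_*$, and it exists exactly when $h_2(x_*)<h_1(x_*)$. In that case monotonicity gives $h_2<h_1$ to the left of $x_*$ and $h_2<h_3$ to the right, so no $x$ has an endpoint in $[a,b]$. In the opposite case $x_*$ itself has one. The last assertion of the theorem therefore follows from the first. The sets $\{y_-<a,\ y_+>b\}$ have finite measure, are stable under intersection, and generate the Borel sets of $\{y_-<y_+\}$, so the first assertion also determines $\nu$.

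To prove (\ref{main}), let $\gamma\in C_c^\infty(\R^2)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2\eta]$ and to $1$ on $[3\eta,\infty)$. Let $\kappa$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$, with $\varepsilon<\eta$. We apply Proposition \ref{P2} to
\[
\varphi=\gamma(x,r_1)\,\kappa(r_3-r_1)\,\chi(r_1-r_2),\qquad\text{for which}\quad
\varphi_1+2\varphi_2+\varphi_3=(\partial_r\gamma)\,\kappa\chi-\gamma\,\kappa\chi' ,
\]
and we let first $\varepsilon\to0$ and then $\eta\to0$.

The probability measure $\kappa(D)\,dD$ concentrates at $x_*$. By bounded convergence, the left side of (\ref{jump}) tends to
\[
\E\big[\gamma(x_*,h_1(x_*));\ h_2(x_*)<h_1(x_*)\big]=\int\gamma(x,r)\,\nu(dx,dr,y_-<a,y_+>b).
\]

On the right side we use (\ref{marked}) and the density of $W(x)$, writing $\chi(r_1-r_2)=\int\chi'(s)\mathbf 1_{r_2\le r_1-s}\,ds$. Both $\kappa$ and $\chi'$ tend to the Dirac mass at $0$, and the derivatives of $\mathcal F$ are continuous. With $f_1=f_3=h_0'$ the limit is
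\[
\iint\Big[\gamma\,\big(\partial_{r_1}\partial_{\theta_3}-\partial_{\theta_1}\partial_{r_3}\big)\mathcal F-(\partial_r\gamma)\,\partial_{r_1}\partial_{r_3}\mathcal F+\gamma\,\partial_{r_1}\partial_{r_2}\partial_{r_3}\mathcal F\Big]\,dx\,dr ,
\]
where all derivatives are taken at $\mathbf r=(r,r,r)$ and $\boldsymbol\theta=0$. Formula (\ref{mixed}) and an integration by parts in $r$ turn this into $\iint\gamma\,n_{a,b}\,dx\,dr$. \qed

\section{The flat profile}

\subsection{The kernel and the psi-function}

Let $h_0=0$ and $x=0$. The reflection principle gives $V(y,z)=A_y(\cdot-z)-A_y(\cdot+2r+z)$ for $z>-r$, and (\ref{flat}) follows; see \cite{CQR,MQR} for the computation of $K$. In this section and in Appendix A, constants are uniform in $r\in\R$. By (\ref{b2}), for every $k$ and $\varepsilon$,
\begin{equation}\label{vb}
\|\partial_y^kv_y\|\le C\exp\Big(y^+-\big(\tfrac43-\varepsilon\big)(y^-)^3-r^++C(r^-)^{3/2}\Big).
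\end{equation}

The operator $K$ is self-adjoint, and $K^2$ is unitarily equivalent to the Airy kernel on $(s,\infty)$, where $s=2^{2/3}r$ \cite{TW}. In particular $R$ is positive definite. As $s\to-\infty$ one has $\log(1-\|K\|^2)=O(|s|^{3/2})$ \cite{Bot} and $\log F_1(s)\sim-|s|^3/24$ \cite{BBD}. Consequently
\begin{equation}\label{Rb}
F\,(1+\|R\|)^3\le Ce^{-c(r^-)^3}.
\end{equation}
The bounds (\ref{vb}) and (\ref{Rb}) justify all the integrations over $y$ and $r$ below.

We record the relation with \cite{Sch}, although the proofs do not need it. Let $\psi(r,y)=(Rv_y)(0)$. After a translation, $G$ is the resolvent form of a fixed kernel on $L^2(r,\infty)$. The usual differentiation with respect to the end of the interval \cite{TW} gives the first formula in
\begin{equation}\label{psi}
G(y,y')=\int_r^\infty\psi(r',-y)\,\psi(r',y')\,dr',\qquad
\psi(r,y)=-\frac{2^{7/3}}{\pi}\int_0^\infty\zeta\,\Phi_2(\zeta,2^{2/3}r)\,e^{-2^{4/3}y\zeta^2}d\zeta .
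\end{equation}
In the second, $\Phi_2$ is the component of the Hastings--McLeod psi-function used in \cite{Sch}, and the integral is continued analytically from $y>0$. This is the identification behind \cite{BLS}. It holds because $v_y(u)=\frac2\pi\int_0^\infty k\sin(k^3/3+k(u+r))e^{-yk^2}dk$, and the Marchenko transform $\phi\mapsto(R\phi)(0)$ sends the sine with $k=2^{2/3}\zeta$ to $-\Phi_2$. Indeed both functions solve the Schr\"odinger equation with potential $-2(\log F_1)''$, with the same behaviour at $+\infty$.

\subsection{Proof of Theorem \ref{T2}}

In (\ref{main}) the term containing $h_0'$ vanishes. The integral of $\rho_2$ tends to $0$ as $r\to\pm\infty$, so the term containing $\partial_r$ disappears on integrating over $r$. By translation invariance, integrating over $x$ is the same as integrating over the position $a$ of the interval. This proves (\ref{Q}).

For the density, regard $\rho_3$ as a symmetric function of its arguments. Expanding the determinant along its singular entry gives, as $y\to a$ from either side,
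\begin{equation}\label{sing}
\rho_3(a,y,b)=\frac{\rho_2(a,b)}{2\sqrt\pi\,|y-a|^{3/2}}+O\big(|y-a|^{-1/2}\big).
\end{equation}
The same holds near $b$, and both estimates are locally uniform in $r$ and in $a<b$. We write $\fp\int$ for the finite part of an integral, obtained by removing an $\varepsilon$-neighbourhood of the singular points and discarding the term in $\varepsilon^{-1/2}$.

The density of $\nu$ at $(y_-,y_+)=(a,b)$ is $-\partial_a\partial_b\,n_{a,b}$, in the sense of distributions. To differentiate the triple integral, restrict it to $y_2-y_1>\varepsilon$ and $y_3-y_2>\varepsilon$, differentiate, and then let $\varepsilon\to0$. By (\ref{sing}), the divergences on the two sides of $a$ cancel, and so do those on the two sides of $b$. The convergence is locally uniform, and we find the continuous density
\begin{equation}\label{inout}
\nu(r,a,b)=\partial_r\rho_2(a,b)+\fp\int_a^b\rho_3(a,y,b)\,dy-\fp\int_{\R\setminus[a,b]}\rho_3(a,y,b)\,dy .
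\end{equation}
Formula (\ref{local}) says that $\nu=2\,\fp\int_a^b\rho_3\,dy$. So it remains to prove the sum rule
\begin{equation}\label{sum}
\partial_r\rho_2(a,b)=\fp\int_\R\rho_3(a,y,b)\,dy .
\end{equation}

By (\ref{chain}), $\partial_rK=-\int v_z\otimes v_z^*\,dz$. Hence
\[
\partial_r\log F=\int\KK(z,z)\,dz,\qquad \partial_rR=-\int R\,(v_z\otimes v_z^*)\,R\,dz .
\]
Next, take the contour for $A_\xi$ along the rays $\arg w=\pm\pi/5$. On these rays
\[
\fp\int_0^\infty\frac{e^{-sw^2}}{2\sqrt\pi\,s^{3/2}}\,ds=-w ,
\]
and multiplication by $-w$ under the integral is differentiation in $r$. Therefore
\[
\partial_rv_{y'}=\fp\int v_z\,e(z,y')\,dz,\qquad \partial_rv_y^*=\fp\int e(y,z)\,v_z^*\,dz .
\]
Finally, $\fp\int e(y,z)e(z,y')\,dz=0$. For $y\ge y'$ the integrand is zero, and for $y<y'$ the finite part is proportional to the Beta function at $(-\frac12,-\frac12)$, which vanishes. Adding up these contributions,
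\[
\partial_r\KK(y,y')=-\,\fp\int_\R\KK(y,z)\,\KK(z,y')\,dz .
\]
Now differentiate $\rho_2=F\det[\KK(y_i,y_j)]$. The result is the finite part integral of the expansion of $\rho_3(a,z,b)$ along the row and the column of $z$. This is (\ref{sum}). \qed

\medskip
As a check on the normalization, let $\ell\to0$ in (\ref{Q}). Only the term $Fe(y_1,y_2)e(y_2,y_3)G(y_3,y_1)$ survives. The two factors $e$ integrate to the arcsine integral $\int_0^\ell dy/(\pi\sqrt{y(\ell-y)})=1$, and what remains is $\iint\rho_1=1$.

\subsection{Small jumps}

We prove (\ref{small}). Let $\ell\le1$, and put $y_1=y$, $y_2=y+z$ and $y_3=y+\ell$, with $0<z<\ell$. Write $[ij|kl]$ for the minor of the matrix $G_{ij}=G(y_i,y_j)$ with rows $i,j$ and columns $k,l$. Then
\begin{equation}\label{exp}
\rho_3/F=e_{12}e_{23}G_{31}+e_{12}\,[23|13]+e_{23}\,[13|12]-e_{13}\,[23|12]+\det(G_{ij}) .
\end{equation}

Let $m=m(y,r)$ be the maximum modulus of $G$ and of its derivatives of order at most $3$ on $[y,y+1]^2$. By (\ref{vb}),
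\[
m\le C\|R\|\exp\big(-|y|^3-2r^++C(r^-)^{3/2}\big).
\]
So by (\ref{Rb}) the function $F(m^2+m^3)$ is integrable in $(y,r)$.

Let $\Gamma$ be the bracket in (\ref{small}). Taking divided differences of rows and columns, we see that $[ij|kl]$ is $(y_j-y_i)(y_l-y_k)$ times a smooth function of $(y_1,y_2,y_3)$. This function equals $-\Gamma$ when the three points coincide at $y$, and its gradient is $O(m^2)$.

We now take the finite part of the integral of (\ref{exp}) over $0<z<\ell$. The first term contributes $0$, because $G_{31}$ does not depend on $z$. The last term contributes $O(\ell^3m^3)$. For the other three we use
\[
\fp\int_0^\ell z^{-3/2}(\ell-z)\,\ell\,dz=-4\,\ell^{3/2},\qquad \ell^{-3/2}\int_0^\ell z(\ell-z)\,dz=\tfrac16\,\ell^{3/2}.
\]
With (\ref{local}) this gives
\[
\nu(r,y,y+\ell)=2\cdot\frac1{2\sqrt\pi}\Big(4+4+\frac16\Big)F\,\Gamma\,\ell^{3/2}+O\big(\ell^{5/2}F(m^2+m^3)\big).
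\]
Integration over $y$ and $r$ yields (\ref{small}) with $c_0<\infty$.

Since $\nu\ge0$, the expansion shows that $\Gamma\ge0$ everywhere. At $y=0$, write $v=v_0$ and $\dot v=\partial_yv_y|_{y=0}$. Because $v^*_y=v_{-y}$,
\[
\Gamma=\langle v,Rv\rangle\langle\dot v,R\dot v\rangle-\langle v,R\dot v\rangle^2 .
\]
This is strictly positive, since $R$ is positive definite and $\Ai'$, $\Ai'''$ are linearly independent. As $\Gamma$ is continuous, $c_0>0$. \qed

\section{Conclusion}

For smooth deterministic initial profiles with bounded first and second derivatives, we have expressed the intensity of the shocks of the KPZ fixed point through the kernel whose diagonal is the law of one polymer endpoint. The Airy sheet enters only through the jump condition (\ref{jump}). Everything else concerns a single Airy process below a barrier. For the flat profile the result is a $3\times3$ determinant of Painlev\'e II wave functions, and it shows that successive endpoints repel with exponent $3/2$.

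The results describe one shock at a time and do not give the correlations between different shocks. The pointwise formula (\ref{local}) and the two asymptotic laws are proved for the flat profile only. For rough initial data, Step 2 of the proof of Proposition \ref{P2} would acquire further terms, which we have not computed.

\appendix
\section{Large intervals without endpoints}

We prove (\ref{large}), starting from (\ref{Q}). Recall that every term of $\rho_3(y_1,y_2,y_3)$ contains the vectors $v_{y_1}$ and $v^*_{y_3}=v_{-y_3}$, and at most four others.

\emph{Upper bound.} Put $p=y_1^-$ and $q=y_3^+$. All the $|y_i|$ are at most $\max(p,q)$. By (\ref{vb}) and (\ref{Rb}), for every $\varepsilon>0$,
\[
\int\rho_3\,dr\le C_\varepsilon\,(1+e_{12})(1+e_{23})(1+e_{13})\,\exp\Big(-\big(\tfrac43-\varepsilon\big)(p^3+q^3)\Big).
\]
For given $y_1<y_2<y_3$, the admissible values of $a$ in (\ref{Q}) form a set of measure at most $\min(y_2-y_1,\,y_3-y_2)$. This set is empty unless $y_3-y_1>\ell$. For $\ell\ge2$ at most one of the factors $e$ can then exceed $1$, and the measure of the set makes its singularity integrable. Moreover $p+q\ge\ell$, so that $p^3+q^3\ge\ell^3/4$. It follows that
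\[
\limsup_{\ell\to\infty}\ \ell^{-3}\log Q(\ell)\le-\tfrac13 .
\]

\emph{Lower bound.} Since $\rho_3\ge0$, we may restrict (\ref{Q}) to
\[
r\in[10\ell,10\ell+1],\quad y_1\in[-\tfrac\ell2-2,-\tfrac\ell2-1],\quad a\in[-\tfrac\ell2-1,-\tfrac\ell2],\quad y_2\in[0,1],\quad y_3\in[\tfrac\ell2,\tfrac\ell2+1].
\]
In this region $\|R-I\|\to0$, and (\ref{vb}) gives $\|v_{\pm y_i}\|\le Ce^{-9\ell}$. For $y=y_1$ or $y=-y_3$,
\[
v_y(u)=2e^{2y^3/3+y(u+r)}\,\big(|y|\Ai-\Ai'\big)(u+r+y^2)>0 .
\]
The asymptotics of the Airy function give
\[
\log v_y(0)=-\tfrac16\ell^3+O(\ell^2),\qquad -\partial_u\log v_y(u)=|y|+\sqrt{u+r+y^2}+O(1).
\]
The last quantity is $\ell+O(1)$ for $u\le1$, and it is at least $\ell-O(1)$ for all $u\ge0$. So the two vectors are asymptotically parallel, and
\[
G_{31}=(1+o(1))\,\|v_{y_1}\|\,\|v_{-y_3}\|=\exp\big(-\tfrac13\ell^3+O(\ell^2)\big).
\]
The first term of (\ref{exp}) is at least $c\,\ell^{-3}G_{31}$. Each of the other terms contains at least two additional vectors, and is therefore $O(e^{-18\ell})\,G_{31}$. Since $F\to1$, we obtain $Q(\ell)\ge\exp(-\ell^3/3-O(\ell^2))$. This completes the proof of Theorem \ref{T3}. \qed

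\end{document}
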